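# A Short Proof of Entry-wise Spectral Guarantees for Low-Rank Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the guarantees of Stojanovic, Jedra and Proutiere for estimating a low-rank reward or transition matrix by a truncated SVD. Their proof replaces the data by a matrix with independent Poisson entries, and then runs a leave-one-out analysis of its singular vectors. We give a short proof that needs neither step. Its core is a scalar recursion, $\beta_{k+1}\le 3\eta\beta_k$, which controls the rows of all powers of the noise applied to the true singular vectors. The error bounds then follow by summing a geometric series. The only concentration result used is Bernstein's inequality for bounded matrices, and the only perturbation result is Weyl's inequality. One argument covers bandit data, generative models and Markovian trajectories, and it gives smaller errors under weaker conditions.

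## 1 Introduction

In bandits and reinforcement learning (RL), decisions depend on individual entries or rows of an estimated matrix. To exploit a low-rank structure, one therefore needs estimates that are accurate everywhere, not just on average. Stojanovic, Jedra and Proutiere [1] proved that the truncated SVD provides such estimates, even when the data come from one trajectory of a Markov chain.

Any proof must handle two kinds of dependence. (i) The entries of the noise depend on each other. In [1], this is addressed by a Poisson approximation, which calls for new concentration inequalities for Poisson and compound Poisson matrices. (ii) The estimated singular vectors depend on the noise. In [1], they are compared with the singular vectors of leave-one-out matrices through repeated use of the Davis–Kahan theorem. We show that both difficulties can be treated much more directly.

**Contributions.** 1) We give a complete proof of the main theorem of [1], Theorem 5 there, which concerns Markovian data. The same proof gives its companions for reward matrices and generative models (Theorems 1 and 3 there). We handle (i) by conditioning on the observations that fall outside one row. We handle (ii) by deleting that row from a linear recursion, so that no auxiliary singular vectors appear.

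2) The resulting statements are stronger. The condition number disappears from the row-wise and entry-wise errors, and no lower bound on the number of states is needed. For reward matrices, the required sample size involves one logarithm instead of three.

**Notation.** We write $A_{i,:}$ for the $i$-th row of $A$, and $\|A\|$ and $\|A\|_F$ for its spectral and Frobenius norms. Further, $\|A\|_{2\to\infty}=\max_i\|A_{i,:}\|_2$, $\|A\|_{1\to\infty}=\max_i\|A_{i,:}\|_1$ and $\|A\|_\infty=\max_{i,j}|A_{i,j}|$. The relation $x\lesssim y$ means $x\le Cy$ for a universal constant $C$. The letter $c$ denotes a sufficiently large universal constant, and $x\wedge y=\min(x,y)$.

## 2 Models and Objectives

The unknown matrix $M=U\Sigma V^\top\in\mathbb R^{m\times n}$ has rank $r$ and singular values $\sigma_1\ge\dots\ge\sigma_r>0$. Fix a confidence level $\delta\in(0,1)$, and define
$$
\kappa=\frac{\sigma_1}{\sigma_r},\qquad \mu=\max\Big\{\sqrt{\tfrac mr}\|U\|_{2\to\infty},\ \sqrt{\tfrac nr}\|V\|_{2\to\infty}\Big\}\ge1,
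$$
$$
\rho=\mu\sqrt{\frac r{m\wedge n}},\qquad d=m+n,\qquad L=3\log\frac{3d}{\delta}.
$$
From $N$ observations $o_t=(i_t,j_t,y_t)\in[m]\times[n]\times\mathbb R$, we form
$$
\widetilde M=\frac1N\sum_{t=1}^N X_t,\qquad X_t=y_t\,e_{i_t}e_{j_t}^\top,\qquad E=\widetilde M-M.
$$
The estimate $\widehat M=\widehat U\widehat\Sigma\widehat V^\top$ is the SVD of $\widetilde M$ truncated at rank $r$. We seek bounds on $\|\widehat M-M\|_{2\to\infty}$, on $\|\widehat M-M\|_\infty$, and on the subspace error
$$
\mathcal E_{\rm sub}=\max\big\{\|U-\widehat U\widehat U^\top U\|_{2\to\infty},\ \|V-\widehat V\widehat V^\top V\|_{2\to\infty}\big\}.
$$
The models and estimators below are those of [1].

**Model I: Reward matrices.** There are $N=T$ independent uniform arms $(i_t,j_t)$, and $y_t=mn(M_{i_t,j_t}+\xi_t)$. As in [1, App. C.2], the $\xi_t$ are i.i.d., centered and independent of the arms. They satisfy $|\xi_t|\le c_0\|M\|_\infty$, where $c_0$ is treated as a universal constant.

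**Model II: Transition matrices.** Here $P$ is an $n\times n$ transition matrix of rank $r$, with $n\ge2$. The target is $M=\mathrm{diag}(\nu)P$, where $\nu$ is a distribution with $\nu_{\min}=\min_i\nu_i>0$. Each $(i_t,j_t)$ is a transition, and $y_t=1$.

(a) *Generative model.* There are $N=\lfloor T/2\rfloor$ independent transitions, with $i_t\sim\nu$ and $j_t\sim P_{i_t,:}$. Thus $\nu$ is the sampling distribution, written $\nu_0$ in [1], and $M$ is the mean of $\widetilde M$.

(b) *Forward model.* The chain $(x_t)_{t\ge1}$ is irreducible, $\nu$ is its stationary distribution, and the law of $x_1$ is arbitrary. Its mixing time is
$$
\tau^\star=\min\{t\ge1:\max_i\tfrac12\|P^t_{i,:}-\nu^\top\|_1\le\tfrac14\}.
$$
Given a horizon $T$, an integer spacing $\tau$ and an offset $q\in[\tau]$, we keep the $N=T_\tau=\lfloor T/\tau\rfloor$ transitions $(i_t,j_t)=(x_{q+(t-1)\tau},x_{q+(t-1)\tau+1})$.

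In both cases, $\widehat P_{i,:}$ is the positive part $(\widehat M_{i,:})_+$ normalized to sum to one. If that positive part vanishes, $\widehat P_{i,:}$ is uniform.

## 3 Matrix Estimation via Truncated SVD

We use only one property of the three models.

**Condition $\mathrm S(b,p)$.** We have $|y_t|\le b$ for all $t$, and there is a distribution $\pi$ on $[m]\times[n]\times[-b,b]$ such that:

- $\mathbb E_\pi[y\,e_ie_j^\top]=M$;
- every row and every column has $\pi$-probability at most $p$;
- given $o_1$, the law of $(o_2,\dots,o_N)$ is at most $8\,\pi^{\otimes(N-1)}$.

**Theorem 1.** *Assume $\mathrm S(b,p)$, and let $\eta=10b\sqrt{pL/N}$. If $Np\ge L$ and $\eta\le\sigma_r/7$, then with probability at least $1-\delta$,*
$$
\mathcal E_{\rm sub}\le\frac{12\eta\rho}{\sigma_r},\qquad \|\widehat M-M\|_{2\to\infty}\le9\eta\rho,\qquad \|\widehat M-M\|_\infty\le29\eta\rho^2. \tag{1}
$$

The results for the three models follow by substituting their values of $b$ and $p$.

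### 3.1 Reward matrices

**Theorem 2.** *In Model I, let $\mathcal B_0=\sqrt{mn(m+n)L/T}$. If $T\ge c\mu^4\kappa^2r^2(m+n)L$, then with probability at least $1-\delta$:*
$$
\begin{aligned}
(i)&\quad \mathcal E_{\rm sub}\lesssim\frac{\mu^3\kappa r^{3/2}}{\sqrt{mn(m\wedge n)}}\,\mathcal B_0,\\
(ii)&\quad \|\widehat M-M\|_{2\to\infty}\lesssim\frac{\mu\sqrt r}{\sqrt{m\wedge n}}\,\|M\|_\infty\mathcal B_0,\\
(iii)&\quad \|\widehat M-M\|_\infty\lesssim\frac{\mu^2r}{m\wedge n}\,\|M\|_\infty\mathcal B_0.
\end{aligned}
$$

This implies Theorem 1 of [1]. That theorem has $\log^3(e(m+n)T/\delta)$ in place of $L$ in its hypothesis, and a quantity $\mathcal B\gtrsim\mathcal B_0$ in its bounds. Its numerators are $\mu^3\kappa^2r^{3/2}$ in (i) and (ii), and at least $\mu^3\kappa r^{3/2}$ in (iii).

### 3.2 Transition matrices: the generative model

**Theorem 3.** *In Model II(a), let $\mathcal B_0=\mu\sqrt{r\|M\|_\infty L/N}$. If $N\ge c\mu^4\kappa^2r^2nL$, then with probability at least $1-\delta$:*
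$$
\begin{aligned}
(i)&\quad \mathcal E_{\rm sub}\lesssim\frac{\kappa\mu^2r}{n\|M\|_\infty}\,\mathcal B_0,\\
(ii)&\quad \|\widehat M-M\|_{2\to\infty}\lesssim\mathcal B_0,\qquad \|\widehat P-P\|_{1\to\infty}\lesssim\frac{\sqrt n}{\nu_{\min}}\,\mathcal B_0,\\
(iii)&\quad \|\widehat M-M\|_\infty\lesssim\mu\sqrt{\frac rn}\;\mathcal B_0,\\
(iv)&\quad \|\widehat P-P\|_\infty\lesssim\frac{\mathcal B_0}{\nu_{\min}}\Big[\frac{\sqrt n\,\|M\|_\infty}{\nu_{\min}}+\mu\sqrt{\frac rn}\Big].
\end{aligned}
$$
*For (iv), we also require $N\ge cn\|M\|_\infty\nu_{\min}^{-2}r\mu^2L$.*

This implies Theorem 3 of [1], whose hypotheses are stronger and whose bounds involve a quantity $\mathcal B\gtrsim\kappa\mathcal B_0$.

### 3.3 Transition matrices: the forward model

**Theorem 4.** *In Model II(b), assume $\tau\ge2\tau^\star\log(T/\nu_{\min})$. Then Theorem 3 holds as stated, with $N=T_\tau$.*

In particular, we recover the main theorem of [1].

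**Corollary 5** (Theorem 5 of [1]). *In Model II(b), assume $2\le\tau/(\tau^\star\log(T/\nu_{\min}))\le c_2$ for a universal constant $c_2$. Let*
$$
\mathcal B=\mu\kappa\sqrt{\frac{r\tau^\star\|M\|_\infty}{T}\log\Big(\frac{n\sqrt{T_\tau}}{\delta}\Big)\log\Big(\frac T{\nu_{\min}}\Big)}.
$$
*If $T\ge cn\tau^\star\mu^6\kappa^6r^3\log(n\sqrt T/\delta)\log(T/\nu_{\min})$, then with probability at least $1-\delta$:*
$$
\begin{aligned}
(i)&\quad \mathcal E_{\rm sub}\lesssim\frac{\kappa\mu^2r}{n\|M\|_\infty}\,\mathcal B,\\
(ii)&\quad \|\widehat M-M\|_{2\to\infty}\lesssim\kappa\mathcal B,\qquad \|\widehat P-P\|_{1\to\infty}\lesssim\frac{\kappa\sqrt n}{\nu_{\min}}\,\mathcal B,\\
(iii)&\quad \|\widehat M-M\|_\infty\lesssim\frac{\kappa\mu^2r}{\sqrt n}\,\mathcal B,\\
(iv)&\quad \|\widehat P-P\|_\infty\lesssim\frac{\mathcal B}{\nu_{\min}}\Big[\sqrt n\,\kappa\frac{\|M\|_\infty}{\nu_{\min}}+\Big(1+\frac{\kappa\mathcal B}{\sqrt n\|M\|_\infty}\Big)\frac{\kappa\mu^2r}{\sqrt n}\Big].
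\end{aligned}
$$
*For (iv), we also require $T\ge cn\|M\|_\infty\nu_{\min}^{-2}\tau^\star r\mu^2\kappa^4\log(n\sqrt T/\delta)\log(T/\nu_{\min})$.*

The statement in [1] also assumes a lower bound on $n$ and a second lower bound on $T$. Neither is needed. A more detailed form of the theorem appears in [1, App. B.3], and App. G derives it from the same argument.

### 3.4 Elements of the proofs

Let $\mathcal S(A)=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$ denote the symmetric dilation of $A$, and set
$$
H=\mathcal S(E),\qquad Q=\begin{pmatrix}U&0\\0&V\end{pmatrix},\qquad \widehat Q=\begin{pmatrix}\widehat U&0\\0&\widehat V\end{pmatrix}.
$$
Then $\|H\|=\|E\|$ and $\|Q\|_{2\to\infty}\le\rho$. We study the sequence $Q,HQ,H^2Q,\dots$ For each $\ell\in[d]$, we compare it with the sequence obtained by erasing row $\ell$ at every step:
$$
W_0^{(\ell)}=D_\ell Q,\qquad W_{k+1}^{(\ell)}=D_\ell HW_k^{(\ell)},\qquad D_\ell=I-e_\ell e_\ell^\top. \tag{2}
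$$

*Step 1: Conditioning* (App. D). The matrix $W_k^{(\ell)}$ is determined by the observations outside one row or column of $\widetilde M$. Given these, the other observations are i.i.d. under $\pi^{\otimes(N-1)}$. Bernstein's inequality then gives $\|H_{\ell,:}W_k^{(\ell)}\|\le\eta\|W_k^{(\ell)}\|_{2\to\infty}$.

*Step 2: A scalar recursion* (App. E). Let $\beta_k$ be the largest distance between $H^kQ$ and one of the $W_k^{(\ell)}$. Since row $\ell$ of $W_k^{(\ell)}$ is zero, $\beta_k$ also controls the rows of all these matrices. Step 1 therefore yields $\beta_{k+1}\le3\eta\beta_k$.

*Step 3: A geometric series* (App. F). The Neumann series expresses $\widehat Q$ in terms of the matrices $H^kQ$. Summing it bounds the rows of $\widehat Q$ and $H\widehat Q$. The three bounds in (1) then follow from one identity and its transpose.

## 4 Related Work

**Leave-one-out analysis.** The proof in [1] adapts the method of Abbe, Fan, Wang and Zhong [2], as presented in [3]. That method perturbs the singular subspaces of one auxiliary matrix per row, and then solves coupled inequalities for the errors. We keep its idea of deleting a row to gain independence. Following such a deletion along an iteration is also known, notably from Zhong and Boumal [4] and Ma, Wang, Chi and Chen [5]. Our iteration (2) is linear, so its stability reduces to the triangle inequality.

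**Powers and resolvents of the noise.** The series in Step 3 is not new. Versions of it are used by Erdős, Knowles, Yau and Yin [6], Jain and Netrapalli [7], and Eldridge, Belkin and Wang [8]. Cape, Tang and Priebe [9] use the subspace form that we need. These works, and the contour expansion of Tran and Vu [10], rely on high-moment estimates proved by counting paths, at the cost of extra logarithms.

The closest precedents for Step 2 avoid path counting. Zhou and Chen [11] bound powers of the off-diagonal part of $EE^\top$ by a considerably longer leave-one-out induction. Cai, Lu and You [12] control the resolvent of the dilated noise, applied to the true singular vectors, using principal minors and a grid on a complex circle. Liu, Wang and Wang [13] also apply leave-one-out arguments to resolvents. These works assume independent entries, and bounds free of the condition number already appear in [10, 11]. Our contribution is the recursion in a single quantity, together with its use on dependent data. It involves no spectral parameter, no matrix inverse and no discretization.

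**Low-rank estimation in RL.** Spectral estimation of Markov chains was studied by Zhang and Wang [14]. After [1], Jedra, Réveillard, Stojanovic and Proutiere [15] treated subspace recovery under non-uniform sampling. Dubail, Stojanovic and Proutiere [16] treated successor measures. They work conditionally on visit counts, which is close to our Step 1, and then follow the eigenvector analysis of [3]. Our comparison of a subsampled trajectory with independent data (App. C) is the likelihood-ratio argument of [1], with the first transition treated separately.

## 5 Conclusion and Perspectives

The estimation guarantees of [1] follow from Bernstein's inequality, a scalar recursion and a geometric series. Steps 2 and 3 are deterministic, so they apply to any sampling scheme for which the two estimates of Lemma 8 can be proved. Natural candidates, which we do not treat here, are trajectories used without subsampling and adaptively chosen arms.

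## A Preliminaries

**Matrix norms.** We use $\|AB\|_{2\to\infty}\le\|A\|_{2\to\infty}\|B\|$ and $\|AB\|_\infty\le\|A\|_{2\to\infty}\|B^\top\|_{2\to\infty}$. Applied to $M=U\Sigma V^\top$, these give
$$
\frac1{\sigma_r}\le\frac{\mu^2\kappa r}{\sqrt{mn}\,\|M\|_\infty}. \tag{3}
$$
Weyl's inequality, $|\sigma_j(\widetilde M)-\sigma_j(M)|\le\|E\|$, gives
$$
\sigma_r(\widetilde M)\ge\sigma_r-\|E\|,\qquad \|\widehat M-M\|\le\sigma_{r+1}(\widetilde M)+\|E\|\le2\|E\|. \tag{4}
$$

**Mixing time.** The worst-case total variation distance to $\nu$ is non-increasing in time, and is at most $2^{-j}$ at time $j\tau^\star$ [18, §4.4–4.5]. Hence
$$
|P^t_{x,x'}-\nu_{x'}|\le2^{-\lfloor t/\tau^\star\rfloor}\quad\text{for all }x,x',t. \tag{5}
$$

**Lemma 6** (Matrix Bernstein inequality [17, Theorem 1.6]). *Let $Z_t$ be finitely many independent $d_1\times d_2$ matrices with $\|Z_t\|\le B$. Suppose that $\|\sum_t\mathbb EZ_tZ_t^\top\|\le v$ and $\|\sum_t\mathbb EZ_t^\top Z_t\|\le v$. Then, with probability at least $1-(d_1+d_2)e^{-L}$,*
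$$
\Big\|\sum_t(Z_t-\mathbb EZ_t)\Big\|\le\sqrt{2vL}+\tfrac43BL.
$$

This is the usual inequality applied to $Z_t-\mathbb EZ_t$. Centering at most doubles $B$, and it decreases both second-moment matrices.

## B Proofs of the main results

**Proof of Theorem 1.** By Lemma 8, the hypothesis of Lemma 9 holds with probability at least $1-\delta$. Lemmas 9 and 10 then give (1). ∎

**Proof of Theorem 2.** The observations are i.i.d., so $\mathrm S(b,p)$ holds with $b=(1+c_0)mn\|M\|_\infty$ and $p=1/(m\wedge n)$. Then $Np\ge L$ and $\eta\lesssim\|M\|_\infty\mathcal B_0$. By (3), $\eta/\sigma_r\lesssim\mu^2\kappa r\sqrt{(m+n)L/T}$, so $\eta\le\sigma_r/7$ when $c$ is large. Substituting in (1) and using (3) gives (i)–(iii). ∎

**Proof of Theorems 3 and 4.** Let $\pi$ give mass $M_{i,j}$ to $(i,j,1)$. Then $\mathrm S(1,p)$ holds with $p=n\|M\|_\infty$, by independence in Model II(a) and by Lemma 7 in Model II(b).

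The entries of $M$ sum to one, so $\|M\|_\infty\ge n^{-2}$ and $Np\ge N/n\ge L$. By (3),
$$
\frac\eta{\sigma_r}\le10\mu^2\kappa r\sqrt{\frac L{n\|M\|_\infty N}}\le10\mu^2\kappa r\sqrt{\frac{nL}N}\le\frac17.
$$
Since $\eta\rho=10\mathcal B_0$, the bounds on $\mathcal E_{\rm sub}$ and $\widehat M$ follow from (1) and (3). The bounds on $\widehat P$ follow from Lemma 11, because $\|\widehat M-M\|_{1\to\infty}\le90\sqrt n\,\mathcal B_0$. Under the extra condition for (iv), this quantity is at most $\nu_{\min}/2$. ∎

**Proof of Corollary 5.** The hypotheses give $T\ge\tau$, hence
$$
N\ge \frac T{2\tau}\ge\frac{T}{2c_2\tau^\star\log(T/\nu_{\min})}.
$$
Also $L\le12\log(n/\delta)$, since $n\ge2$. Each condition on $T$ thus implies the corresponding condition on $N$ in Theorem 4, and $\mathcal B_0\lesssim\mathcal B/\kappa$. As $\mu,\kappa,r\ge1$, each bound of Theorem 4 implies the corresponding bound of the corollary. ∎

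## C A comparison inequality for Markovian data

**Lemma 7.** *In Model II(b), assume $\tau\ge2\tau^\star\log(T/\nu_{\min})$. Given $(i_1,j_1)$, each value of $(i_t,j_t)_{t=2}^N$ has probability at most $8\prod_{t=2}^NM_{i_t,j_t}$.*

*Proof.* Since $\tau$ and $\tau^\star$ are integers, $\lfloor(\tau-1)/\tau^\star\rfloor\ge\tau/\tau^\star-1$. By (5),
$$
P^{\tau-1}_{x,x'}\le\nu_{x'}+2\cdot4^{-\log(T/\nu_{\min})}\le(1+2/T)\,\nu_{x'}.
$$
By the Markov property, the probability in question equals
$$
\prod_{t=2}^NP^{\tau-1}_{j_{t-1},i_t}P_{i_t,j_t}\le(1+2/T)^{N}\prod_{t=2}^N\nu_{i_t}P_{i_t,j_t}\le e^2\prod_{t=2}^NM_{i_t,j_t}.\qquad∎
$$

The first transition is set apart because the chain may start in a state of very small stationary mass.

## D Concentration by conditioning

**Lemma 8.** *Assume $\mathrm S(b,p)$ and $Np\ge L$, and let $\eta=10b\sqrt{pL/N}$. With probability at least $1-\delta$,*
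$$
\|H\|\le\eta,\qquad \|H_{\ell,:}W_k^{(\ell)}\|\le\eta\,\|W_k^{(\ell)}\|_{2\to\infty}\quad\text{for all }\ell\in[d],\ 0\le k<d. \tag{6}
$$

*Proof.* By $\mathrm S(b,p)$, it suffices to show that (6) fails with probability at most $\delta/8$ when $o_1$ is fixed and $o_2,\dots,o_N$ are i.i.d. with law $\pi$. Put $u=\sqrt{NpL}$, so that $1\le L\le u\le Np$ and $N\eta=10bu$.

**Step 1: The spectral norm.** For $t\ge2$, the matrices $\mathbb EX_tX_t^\top$ and $\mathbb EX_t^\top X_t$ are diagonal, with entries at most $b^2p$. Also $\|X_1-M\|\le2b$. By Lemma 6, $N\|E\|\le2b+3bu\le N\eta$, except with probability $de^{-L}$.

**Step 2: One row.** Fix $k$ and $\ell\le m$. The case $\ell>m$ is the same, with the rows and columns of $\widetilde M$ exchanged. Let $J=\{t\ge2:i_t=\ell\}$ and $p_\ell=\pi(i=\ell)\le p$. By Lemma 6, except with probability $2e^{-L}$,
$$
\big||J|-(N-1)p_\ell\big|\le3u,\qquad\text{and hence}\qquad|J|\le4Np. \tag{7}
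$$

Now condition on $J$ and on $(o_t)_{t\notin J}$. This fixes every row of $E$ except row $\ell$. It therefore fixes $D_\ell HD_\ell$, and with it $W_k^{(\ell)}=(D_\ell HD_\ell)^kD_\ell Q$. The observations $(o_t)_{t\in J}$ are conditionally i.i.d., with law $\pi(\cdot\mid i=\ell)$.

Let $Y$ consist of the last $n$ rows of $W_k^{(\ell)}$, and let $w=\|W_k^{(\ell)}\|_{2\to\infty}$. The vectors $y_tY_{j_t,:}$, $t\in J$, have norm at most $bw$. Their conditional mean $z$ satisfies $\|z\|\le bw$ and $p_\ell z=M_{\ell,:}Y$ (take $z=0$ if $p_\ell=0$). Since $H_{\ell,:}W_k^{(\ell)}=E_{\ell,:}Y$,
$$
N\,H_{\ell,:}W_k^{(\ell)}=(X_1-M)_{\ell,:}Y+\sum_{t\in J}\big(y_tY_{j_t,:}-z\big)+\big(|J|-(N-1)p_\ell\big)z. \tag{8}
$$
By Lemma 6, the middle term has norm at most $bw(\sqrt{2|J|L}+\frac43L)$, except with conditional probability $(2r+1)e^{-L}$. When this bound and (7) hold, the three terms in (8) have norms at most $2bw$, $5bwu$ and $3bwu$. Their sum is at most $N\eta w$.

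**Step 3: Union bound.** Since $2r\le d$, the total failure probability is at most
$$
\big(d+2d+d^2(2r+1)\big)e^{-L}\le3d^3e^{-L}\le\delta/8.\qquad∎
$$

## E Powers of the noise

**Lemma 9.** *If (6) holds, then $\|H^kQ\|_{2\to\infty}\le(3\eta)^k\rho$ for all $k\ge0$.*

*Proof.* Let $\beta_k=\max_\ell\|H^kQ-W_k^{(\ell)}\|_F$, so that $\beta_0=\|Q\|_{2\to\infty}\le\rho$. Row $\ell$ of $W_k^{(\ell)}$ is zero. This gives the first inequality below, and the second follows by the triangle inequality:
$$
\|H^kQ\|_{2\to\infty}\le\beta_k,\qquad\|W_k^{(\ell)}\|_{2\to\infty}\le2\beta_k. \tag{9}
$$
By (2),
$$
H^{k+1}Q-W_{k+1}^{(\ell)}=H\big(H^kQ-W_k^{(\ell)}\big)+e_\ell\,H_{\ell,:}W_k^{(\ell)}. \tag{10}
$$
Together with (6) and (9), this gives $\beta_{k+1}\le\eta\beta_k+2\eta\beta_k$ for $k<d$. The claim follows for $k\le d$. For $k>d$, it follows from $\|H^kQ\|\le\eta^k$ and $\rho\ge d^{-1/2}\ge3^{-k}$. ∎

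## F Subspace, row-wise and entry-wise errors

### F.1 Bounding the errors of $\widehat U$, $\widehat V$ and $\widehat M$

**Lemma 10.** *Let $\eta,\rho>0$ be any numbers such that $\|H\|\le\eta\le\sigma_r/7$ and $\|H^kQ\|_{2\to\infty}\le(3\eta)^k\rho$ for all $k\ge0$. Then (1) holds.*

*Proof.* Put $S=\mathcal S(M)$, $\Lambda=\mathcal S(\Sigma)$ and $\widehat\Lambda=\mathcal S(\widehat\Sigma)$. The two SVDs give
$$
S=Q\Lambda Q^\top,\qquad(S+H)\widehat Q=\widehat Q\widehat\Lambda,\qquad\mathcal S(\widehat M)=(S+H)\widehat Q\widehat Q^\top.
$$
By (4), $\|\widehat\Lambda^{-1}\|\le1/(6\eta)$.

**Step 1: The series.** The matrix $\widehat Q-H\widehat Q\widehat\Lambda^{-1}=S\widehat Q\widehat\Lambda^{-1}$ has norm at most $7/6$, and its columns lie in the range of $Q$. It thus equals $QG$ for some $G$ with $\|G\|\le7/6$. We iterate $\widehat Q=QG+H\widehat Q\widehat\Lambda^{-1}$. After $k$ steps the remainder has norm at most $6^{-k}$, so
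$$
\widehat Q=\sum_{k\ge0}H^kQ\,G\,\widehat\Lambda^{-k}.
$$
Bounding this series and its product with $H$ term by term, we get
$$
\|\widehat Q\|_{2\to\infty}\le\tfrac76\rho\sum_{k\ge0}2^{-k}=\tfrac73\rho,\qquad\|H\widehat Q\|_{2\to\infty}\le7\eta\rho.
$$

**Step 2: The three errors.** Let $\Delta=\mathcal S(\widehat M-M)$ and $R=S(I-\widehat Q\widehat Q^\top)$. Then $R=QQ^\top R$, and
$$
\Delta=H\widehat Q\widehat Q^\top-R. \tag{11}
$$
Multiplying (11) on the right by $I-\widehat Q\widehat Q^\top$ and using (4) shows that $\|R\|\le\|\Delta\|\le2\eta$. Hence
$$
\|\Delta\|_{2\to\infty}\le\|H\widehat Q\|_{2\to\infty}+\|Q\|_{2\to\infty}\|R\|\le9\eta\rho.
$$
Since $\Delta$ is symmetric, transposing (11) gives $R^\top=\widehat Q\widehat Q^\top H-\Delta$. Thus $\|R^\top\|_{2\to\infty}\le\frac73\eta\rho+9\eta\rho\le12\eta\rho$. As $SQ=Q\Lambda$, we obtain
$$
\mathcal E_{\rm sub}=\|(I-\widehat Q\widehat Q^\top)Q\|_{2\to\infty}=\|R^\top Q\Lambda^{-1}\|_{2\to\infty}\le12\eta\rho/\sigma_r.
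$$
Finally, by (11) again,
$$
\|\Delta\|_\infty\le\|H\widehat Q\|_{2\to\infty}\|\widehat Q\|_{2\to\infty}+\|Q\|_{2\to\infty}\|R^\top\|_{2\to\infty}\le\big(\tfrac{49}3+12\big)\eta\rho^2\le29\eta\rho^2.\qquad∎
$$

### F.2 Bounding the errors of $\widehat P$

**Lemma 11.** *In Model II, let $\epsilon=\|\widehat M-M\|_{1\to\infty}\le\sqrt n\,\|\widehat M-M\|_{2\to\infty}$. Then $\|\widehat P-P\|_{1\to\infty}\le2\epsilon/\nu_{\min}$. If $\epsilon\le\nu_{\min}/2$, then also*
$$
\|\widehat P-P\|_\infty\le\frac2{\nu_{\min}}\Big(\|\widehat M-M\|_\infty+\frac{\epsilon\|M\|_\infty}{\nu_{\min}}\Big).
$$

*Proof.* Fix $i$, and let $s=\|(\widehat M_{i,:})_+\|_1$ and $f=(\widehat M_{i,:})_+-M_{i,:}$. Since $M$ is non-negative, $|f_j|\le|\widehat M_{i,j}-M_{i,j}|$. Hence $|s-\nu_i|\le\|f\|_1\le\epsilon$. We have $f=s\widehat P_{i,:}-\nu_iP_{i,:}$, even when $s=0$, and so
$$
\nu_i(\widehat P-P)_{i,:}=f+(\nu_i-s)\widehat P_{i,:},\qquad s(\widehat P-P)_{i,:}=f+(\nu_i-s)P_{i,:}.
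$$
The first identity gives the first claim. The second gives the second claim, since then $s\ge\nu_{\min}/2$, and $\|P\|_\infty\le\|M\|_\infty/\nu_{\min}$. ∎

## G A tighter statement for transition matrices

This appendix is not needed for Section 3. It shows that keeping the variances in (8) gives bounds in terms of the realized value of $\|E\|$, as in [1, App. B.3].

**Proposition 12.** *Consider Model II(a), or Model II(b) with $\tau\ge2\tau^\star\log(T/\nu_{\min})$. Let $p$ be the largest row or column sum of $M$, and set*
$$
\alpha=\sqrt{\|M\|_\infty L/N},\qquad\mathcal B_1=\rho\,(\|E\|+L/N)+\alpha\sqrt r.
$$
*With probability at least $1-\delta$, we have $\|E\|\lesssim\sqrt{pL/N}+L/N$ and, whenever $\|E\|+\alpha+L/N\le\sigma_r/c$,*
$$
\mathcal E_{\rm sub}\lesssim\frac{\mathcal B_1}{\sigma_r},\qquad\|\widehat M-M\|_{2\to\infty}\lesssim\mathcal B_1,\qquad\|\widehat M-M\|_\infty\lesssim\Big(\rho+\frac{\mathcal B_1}{\sigma_r}\Big)\mathcal B_1.
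$$

*Proof.* We apply Lemma 6 to the same sums as in Lemma 8, with the same union bound. Step 1 there gives the bound on $\|E\|$.

In Step 2, let $s^2$ be the conditional mean of $\|Y_{j_t,:}\|^2$ for $t\in J$ (take $s=0$ if $p_\ell=0$). Then $\|z\|\le s\le w$ and $p_\ell s^2\le\|M\|_\infty\|Y\|_F^2$. Lemma 6 gives $\big||J|-(N-1)p_\ell\big|\lesssim\sqrt{Np_\ell L}+L$, so $|J|\lesssim Np_\ell+L$. It also bounds the middle term of (8) by a constant times $s\sqrt{|J|L}+wL$. Thus (8) has norm $\lesssim s\sqrt{Np_\ell L}+wL$. For a universal constant $C$, this gives
$$
\|H_{\ell,:}W_k^{(\ell)}\|\le C\alpha\|W_k^{(\ell)}\|_F+C\tfrac LN\|W_k^{(\ell)}\|_{2\to\infty}.
$$
Since $\|W_k^{(\ell)}\|_F\le\sqrt{2r}\|H\|^k+\beta_k$, relations (9) and (10) yield, for $k<d$,
$$
\beta_{k+1}\le\eta_0\beta_k+C\alpha\sqrt{2r}\,\eta_0^k,\qquad\text{where }\ \eta_0=\|E\|+C\alpha+2CL/N\le\sigma_r/7.
$$
Put $\theta=\eta_0\rho+C\alpha\sqrt{2r}$. Here $m=n$, so $\rho\le1$ and $\theta\lesssim\mathcal B_1$. Let $\rho'=\max(\rho,7\theta/\sigma_r)$ and $\eta'=\theta/\rho'$. Then $\eta_0\le\eta'\le\sigma_r/7$ and $\beta_{k+1}\le\eta'\beta_k+(\eta')^{k+1}\rho'$.

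By induction, $\beta_k\le(3\eta')^k\rho'$ for $k\le d$. Larger powers are handled as in Lemma 9. Lemma 10, applied with $(\eta',\rho')$, completes the proof. ∎

To compare with [1, App. B.3], let $L'=\log(n\sqrt N/\delta)\gtrsim L$. The theorem there assumes that $\|E\|$, $gL'/N$ and $\sqrt{\|M\|_\infty L'/N}$ are at most a small multiple of $\sigma_r$, where $g\ge1/2$ is a Poisson tail factor. These assumptions imply ours. Its bounds are expressed through a quantity of order
$$
\mathcal B'=\kappa\rho\Big(\sqrt{\frac{L\max_i\nu_i}N}+\frac{gL'}N\Big)+\sqrt{\frac{r\|M\|_\infty L'}N}.
$$
In the forward model, both marginals of $M$ equal $\nu$. Hence $p=\max_i\nu_i$ and $\mathcal B_1\lesssim\mathcal B'$, so Proposition 12 and Lemma 11 imply that theorem.

The generative variant in [1, App. B.2] uses a sharper estimate of the spectral norm $\|E\|$. That estimate can be substituted in $\mathcal B_1$, but we neither use nor reprove it.
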